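# The Cost of Unseen Rewards: Estimating the Optimal Reward from One Run of Inflated Thompson Sampling on a Smooth Action Set

Claude

*Autonomous unpublished manuscript*

## Abstract

An inverse learner sees the actions of a bandit algorithm but not its rewards. The estimators of Guo et al. (2022) and Guha et al. (2024) take the optimal mean reward $\mu^*$ as an input, and their lower bounds would still hold if the rewards were visible. We ask how much information about $\mu^*$ the actions themselves contain.

We consider linear Thompson sampling with posterior inflation $\beta\asymp\sqrt{\log T}$, Gaussian noise of known variance $\sigma^2$, and a smooth convex action set around the origin in fixed dimension $d\ge2$. When $\beta$ is known, one demonstration determines $\mu^*$ to within $\widetilde{\mathcal O}(T^{-1/2})$. Under a local shape and symmetry condition, met by every positively curved $C^2$ set, the optimal asymptotic variance is exactly
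$$\frac{\sigma^2}{T}\cdot\frac{\alpha}{\alpha-1},\qquad\text{where }\alpha>1\text{ solves }\ \alpha(\alpha-1)=\frac{2(d-1)\sigma^2}{\mu^{*2}}.$$
Hiding the rewards thus destroys a fraction $1/\alpha$ of the information. Under the same condition, if $\beta$ is unknown, the optimal rate slows to $T^{-1/4}$, up to logarithmic factors.

## 1 INTRODUCTION

An expert who always plays the best arm behaves identically when all rewards are doubled. A demonstrator who is still learning need not. Guo et al. [2022] used the learning process to estimate rewards in multi-armed bandits, and Guha et al. [2024] extended the approach to linear bandits. From one run of Phased Elimination they recover the reward parameter at rate $T^{-(\omega-1)/(2\omega)}$, where $\omega$ describes the action set near the optimal arm $a^*$.

Two features of their analysis motivate ours. First, their estimator uses $a^*$ and $\mu^*$ as inputs. On a smooth convex set these already determine the parameter: the normal at $a^*$ gives its direction, and $\mu^*$ gives its length. An expert reveals $a^*$, so $\mu^*$ is precisely what one hopes to gain by watching a learner. Second, their lower bound compares reward distributions, so it cannot detect any loss caused by hiding the rewards. We therefore ask:

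*What fraction of the information about $\mu^*$ survives when only the actions are recorded?*

We answer this for Thompson sampling, in the setting of Section 3.

**Contributions.**

- We give an explicit estimator that knows $\beta$ and $\sigma$, but neither $a^*$ nor $\mu^*$. It estimates $\mu^*$ at rate $\widetilde{\mathcal O}(T^{-1/2})$. Under a local shape and symmetry condition with exponent $\omega>1$, it is asymptotically normal and also recovers $\theta^*$ at rate $T^{-(\omega-1)/(2\omega)}$ (Theorem 4.1).
- Under that condition, we show that its variance is locally minimax optimal, including the constant (Theorem 5.1). The surviving fraction of information is $1-1/\alpha$, regardless of $\omega$, the curvature, or $\beta$.
- Under the same condition, we show that not knowing $\beta$ costs a polynomial factor in $T$ (Theorem 6.1). An observer of the rewards has no need to know $\beta$.

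All proofs are in the appendices.

## 2 RELATED WORK

**Learning from a learner.** The closest works are Guo et al. [2022] and Guha et al. [2024], who treat elimination and optimistic demonstrators and determine rates. Kong et al. [2026] recover the optimal contextual policy from actions, a target that does not depend on the reward scale. Petriconi et al. [2026] treat Thompson sampling with finitely many arms. They recover its internal gap estimates from estimates of its sampling probabilities. To our knowledge, no earlier work computes the exact statistical efficiency of an action sequence.

**Thompson sampling.** The inflated algorithm and its regret analysis are due to Agrawal and Goyal [2013] and Abeille and Lazaric [2017]. We adapt the convexity argument of the latter. Banerjee et al. [2022] show that low regret forces the Gram matrix to grow on curved sets. Halder et al. [2025] use variance inflation to stabilize Thompson sampling for inference with observed rewards. Lemma 4.2 is a stability statement in that spirit.

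**Statistical tools.** Our weights come from the Kalman–Bucy filter, and our optimality criterion is that of Hájek and Le Cam. The exponent in Section 6 is familiar from volatility estimation under noise [Gloter and Jacod, 2001]. The estimator there borrows pre-averaging [Jacod et al., 2009].

## 3 PROBLEM FORMULATION

### 3.1 STOCHASTIC LINEAR BANDITS

The action set $\mathcal A\subset\mathbb R^d$, $d\ge2$, is compact and convex, with the origin in its interior. It is *smooth*: each boundary point $a$ has a unique outer unit normal $\nu(a)$.

Let $h(\theta)=\max_{a\in\mathcal A}\langle a,\theta\rangle$, and let $a(\theta)$ be a measurable maximizer that depends only on the direction of $\theta$. The true parameter is $\theta^*\neq0$, with $a^*=a(\theta^*)$ and $\mu^*=h(\theta^*)>0$. Playing $a_t$ yields $x_t=\langle a_t,\theta^*\rangle+\eta_t$, where the $\eta_t\sim N(0,\sigma^2)$ are independent and $\sigma>0$.

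### 3.2 THE DEMONSTRATOR

> **Algorithm 1: Thompson Sampling.** For $t=1,\dots,T$:
> 1. Set $V_t=I+\sum_{k<t}a_ka_k^\top$ and $\theta_t=V_t^{-1}\sum_{k<t}a_kx_k$.
> 2. Draw $\xi_t\sim N(0,I)$ and set $\tilde\theta_t=\theta_t+\beta V_t^{-1/2}\xi_t$.
> 3. Play $a_t=a(\tilde\theta_t)$.

Throughout, $\beta/\sqrt{\log T}$ stays in a compact subset of $(0,\infty)$. This is the order used in frequentist regret analyses.

### 3.3 THE INVERSE LEARNER

The inverse learner sees $a_1,\dots,a_T$. It knows $\mathcal A$, $\sigma$ and, except in Section 6, $\beta$.

We let $T\to\infty$ with the instance fixed. Constants $c,C$ may depend on the instance and on the range of $\beta/\sqrt{\log T}$. "With high probability" (w.h.p.) means with probability tending to one. A bound $\widetilde{\mathcal O}(\cdot)$ hides powers of $\log T$ and holds w.h.p., simultaneously over the indices involved. We write $\|x\|_A^2=x^\top Ax$, and $\mathbb E_t$ for expectation given everything before round $t$.

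## 4 MAIN RESULTS

### 4.1 THE INVERSE ESTIMATOR

The inverse learner can compute $V_t$ and $\nu_t:=\nu(a_t)=\tilde\theta_t/\|\tilde\theta_t\|$. The perturbation in Algorithm 1 has known size, so the angular spread of the $\nu_t$ reveals the length of $\theta_t$.

For a block $I$ of $n$ consecutive rounds starting at $s$, define
$$u_t=\frac{V_s^{1/2}\nu_t}{\|\nu_t\|_{V_s}},\qquad S_I=\frac1{n-1}\sum_{t\in I}\|u_t-\bar u\|^2,$$
where a bar denotes the block average. Also define
$$\alpha(\mu)=\frac12+\sqrt{\frac14+\frac{2(d-1)\sigma^2}{\mu^2}},\qquad \alpha=\alpha(\mu^*),\qquad v=\frac{\sigma^2\alpha}{\alpha-1}.$$

> **Algorithm 2: Inverse Estimator.**
> 1. Let $n=\lceil\log^2T\rceil$. Take as many consecutive blocks $I_1,\dots,I_J$ of length $n$ as fit in $(T/\log T,T]$, the last ending at $T$. Let $s_j$ be the first round of $I_j$.
> 2. Set $\hat\nu=\sum_{t\in I_J}\nu_t/\|\nu_t\|_{V_{s_J}}$.
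> 3. For $p\ge1$, let $\pi_j=s_j^{p-1}/\sum_is_i^{p-1}$ and
> $$\hat\theta(p)=\hat\nu\,\Big(\sum_j\pi_j\frac{\|\hat\nu\|_{V_{s_j}}^2S_{I_j}}{(d-1)\beta^2}\Big)^{-1/2}.$$
> 4. Set $\hat\alpha=\alpha(h(\hat\theta(1)))$. Return $\hat\theta=\hat\theta(\hat\alpha)$ and $\hat\mu=h(\hat\theta)$.

The weights balance two errors. Using many blocks averages out the demonstrator's randomization, but early blocks reflect a less accurate $\theta_t$.

### 4.2 ERROR OF THE INVERSE ESTIMATOR

Our sharpest statements use the following condition.

**Assumption 4.1.** There is $\omega\in(1,\infty)$ such that, with $q=1/(\omega-1)$,
$$a(\theta^*+z)=a^*+F(z)+o(\|z\|^q)\qquad\text{as }z\to0.$$
Here $F$ is continuous, odd and positively homogeneous of degree $q$, and $\langle F(z),z\rangle>0$ for $z\notin\mathbb R\theta^*$.

The exponent plays the same role as in Guha et al. [2024]: moving a distance $x$ from $a^*$ along the boundary costs reward of order $x^\omega$. Oddness says that the set is symmetric around $a^*$ to leading order.

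If the boundary is $C^2$ with positive curvature, the assumption holds for every $\theta^*$, with $\omega=2$ and $F(z)=\nabla^2h(\theta^*)z$. For the $\ell_p$ ball with $1<p<\infty$, it holds with $\omega=2$ when $\theta^*$ has no zero coordinate, and with $\omega=p$ when $\theta^*$ lies on an axis.

The first lemma does not need the assumption.

**Lemma 4.1 (Spread of a Block).** *For the blocks of Algorithm 2,*
$$\frac{\|\theta_{s_j}\|_{V_{s_j}}^2S_{I_j}}{(d-1)\beta^2}=1+U_j+X_j.$$
*The $1+U_j$ are i.i.d. with law $\chi^2_m/m$, where $m=(n-1)(d-1)$, and are independent of $(\eta_t)$. Moreover, $\max_k|\sum_{j\le k}X_j|=\widetilde{\mathcal O}(1)$ and $\sum_jX_j^2=\widetilde{\mathcal O}(1)$.*

For the second lemma, let $M_t=\mathbb E_t[a_ta_t^\top]$ and
$$\rho_t=(\beta/\sqrt t)^{1/(q+1)},\qquad w_t=\beta^2/\rho_t^2=t\rho_t^{2q},\qquad D_t=t\,a^*a^{*\top}+w_tI.$$

**Lemma 4.2 (Stability of the Demonstrator).** *Suppose Assumption 4.1 holds.*

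*(a) W.h.p., for all $\sqrt T\le t\le T+1$, we have $cD_t\preceq V_t\preceq CD_t$ and $M_t\succeq cV_t/t$, and for every value of $\xi_t$,*
$$\|a_t-a^*\|\le C\rho_t^q(1+\|\xi_t\|)^q,\qquad \|a_t\|^2_{D_t^{-1}}\le C(1+\|\xi_t\|)^{2q}/t.$$

*(b) For fixed $\epsilon>0$, uniformly over $\epsilon T\le t\le T$,*
$$\|\theta_t-\theta^*\|_{V_t}=O_P(1),\qquad\|M_t\theta^*-\mu^*a^*\|_{D_T^{-1}}=o_P(T^{-1/2}).$$

*(c) Uniformly over $t\le T$, $\ \|V_t\theta^*-t\mu^*a^*\|_{D_T^{-1}}=o_P(\sqrt T)$.*

**Theorem 4.1.**

*(a) For every action set of Section 3, $|\hat\mu-\mu^*|=\widetilde{\mathcal O}(T^{-1/2})$.*

*(b) For every such set, if $a^*$ is known and Step 2 uses $\hat\nu=\nu(a^*)$, then $\sqrt T(\hat\mu-\mu^*)\Rightarrow N(0,v)$.*

*(c) Under Assumption 4.1, Algorithm 2 as written satisfies $\sqrt T(\hat\mu-\mu^*)\Rightarrow N(0,v)$, and*
$$\|\hat\theta-\theta_T\|=o_P(w_T^{-1/2}),\qquad \|\hat\theta-\theta^*\|=O_P(w_T^{-1/2}),\qquad w_T^{-1/2}=\beta^{-\frac1\omega}T^{-\frac{\omega-1}{2\omega}}.$$

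*These statements also hold along true parameters $r_T\theta^*$ with $r_T\to1$, centered at the corresponding true values.*

## 5 INFORMATION-THEORETIC LOWER BOUND

Let $\mathbb P_\tau$ be the law of the actions under the parameter $(1+\tau/(\mu^*\sqrt T))\theta^*$. Its optimal reward is $\mu_\tau=\mu^*+\tau/\sqrt T$. All these instances share the same optimal arm, so the next bound applies even when $a^*$ is known.

**Theorem 5.1.** *Suppose Assumption 4.1 holds.*

*(a) For every sequence of estimators $\tilde\mu$ based on the actions, and every $A>0$,*
$$\sup_{\mathcal T\subset\mathbb R\text{ finite}}\ \liminf_{T\to\infty}\ \max_{\tau\in\mathcal T}\ \mathbb E_{\mathbb P_\tau}\min\{T(\tilde\mu-\mu_\tau)^2,A\}\ \ge\ \mathbb E\min\{N(0,v)^2,A\}.$$

*(b) For a unit vector $e\perp a^*$, no estimator of the parameter has error $o_P(w_T^{-1/2})$ under both $\theta^*$ and $\theta^*+w_T^{-1/2}e$.*

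By Theorem 4.1(c), Algorithm 2 attains equality in (a).

With visible rewards, the information about $\tau$ is $\sum_t\langle a_t,\theta^*\rangle^2/(T\mu^{*2}\sigma^2)$, which tends to $1/\sigma^2$ by Lemma C.1(c). The actions therefore retain the fraction $\sigma^2/v=1-1/\alpha$. When $\mu^*=\sigma$, this is $1/2$ for $d=2$, $2/3$ for $d=4$, and $9/10$ for $d=46$.

As $\sigma\to0$, the variance $v$ tends to $\mu^{*2}/(2(d-1))$ rather than to zero. Making the rewards more precise eventually stops helping the inverse learner.

## 6 UNKNOWN INFLATION

The angular spread measures only $\beta/\mu^*$. If $\beta$ is unknown, the inverse learner can still detect the small movements of $\theta_t$ caused by reward noise.

Take as many consecutive blocks of length $n=2\lceil\sqrt T\rceil$ as fit in $(T/2,T]$. For a block $I$ starting at $s=s_I$, let $\varepsilon_t=-1$ on its first half and $\varepsilon_t=+1$ on its second. Define
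$$H_I=\frac1n\sum_{t\in I}\varepsilon_tu_t,\qquad c_k=\frac1n\sum_{t\in I,\,t>k}\varepsilon_t,\qquad p_k=V_s^{1/2}V_{k+1}^{-1}a_k,$$
and
$$\check\mu^2=\frac{\sigma^2\sum_I\sum_{k\in I}c_k^2\,\|p_k-\langle p_k,u_{s_I}\rangle u_{s_I}\|^2}{\sum_Is_I\,(\|H_I\|^2-S_I/n)}.$$
Take $\check\mu\geq0$, with $\check\mu=0$ if the denominator is not positive. This estimator does not use $\beta$.

**Theorem 6.1.** *Suppose Assumption 4.1 holds.*

*(a) $|\check\mu-\mu^*|=\widetilde{\mathcal O}(T^{-1/4})$.*

*(b) Let $\delta=T^{-1/4}/\log T$. The total variation distance between the action laws under $(\theta^*,\beta)$ and under $(\theta^*,\beta)/(1+\delta)$ tends to zero. Hence no estimator of the optimal reward has error $o_P(\delta)$ under both.*

## 7 DISCUSSION

For inflated Thompson sampling under Assumption 4.1, hiding the rewards costs an explicit constant factor when $\beta$ is known and a polynomial factor when it is not.

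The results are asymptotic in fixed dimension and assume that actions are recorded exactly. The optimality of $v$ uses both $\beta\to\infty$ and the oddness of $F$. We do not determine the optimal constant for uninflated posterior sampling or for locally asymmetric sets.

## A NOTATION TABLE

| Symbol | Meaning |
|---|---|
| $\theta_t,\ \tilde\theta_t$ | Demonstrator's estimate and sample |
| $V_t,\ M_t$ | Gram matrix and its expected increment |
| $D_t$ | Deterministic proxy for $V_t$ |
| $\Delta_t$ | Gap $\mu^*-\langle a_t,\theta^*\rangle$ |
| $\lambda_t,\ \lambda_I$ | Leverage $a_t^\top V_t^{-1}a_t$ and its sum over a block $I$ |
| $B(z)$ | $h(\theta^*+z)-\langle a^*,\theta^*+z\rangle$ |

## B TECHNICAL LEMMAS

We use three known results.

**Lemma B.1** (Abbasi-Yadkori et al. [2011], Theorem 1). *Let each vector $y_k$ be determined before $\eta_k$. Let $U\succ0$ be deterministic and $U_t=U+\sum_{k<t}y_ky_k^\top$. With probability at least $1-\delta$, for all $t$,*
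$$\Big\|\sum_{k<t}y_k\eta_k\Big\|^2_{U_t^{-1}}\le\sigma^2\log\frac{\det U_t}{\delta^2\det U}.$$

**Lemma B.2** (consequence of Lenglart's inequality). *If a martingale started at zero has predictable quadratic variation $O_P(b_T^2)$, its maximum norm is $O_P(b_T)$. The same holds with $o_P$.*

**Lemma B.3** (Hájek–Le Cam; van der Vaart and Wellner [1996], Chapters 3.10–3.11). *Suppose that under $\mathbb Q_0$, for each $\tau\in\mathbb R$,*
$$\log(d\mathbb Q_\tau/d\mathbb Q_0)=\tau Z_T-\tau^2\mathcal I/2+o_P(1),\qquad Z_T\Rightarrow N(0,\mathcal I),\quad \mathcal I>0.$$
*Then $\mathbb Q_\tau$ is contiguous to $\mathbb Q_0$, and all estimators $\tilde\tau$ satisfy*
$$\sup_{\mathcal T\text{ finite}}\liminf_T\max_{\tau\in\mathcal T}\mathbb E_{\mathbb Q_\tau}\min\{(\tilde\tau-\tau)^2,A\}\ge\mathbb E\min\{N(0,1/\mathcal I)^2,A\}.$$

## C THOMPSON SAMPLING PROOFS

For the analysis, let the algorithm run until time $4T$. By Lemma B.1 and Gaussian tail bounds, w.h.p. for all $t\le4T$,
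$$\|\theta_t-\theta^*\|_{V_t}\le C\beta,\qquad\|\xi_t\|+|\eta_t|\le C\sqrt{\log T}.\tag{1}$$
Since the arms are bounded, we always have
$$\lambda_t\le C\log(1+\lambda_t)=C\log\frac{\det V_{t+1}}{\det V_t},\qquad\sum_t\lambda_t\le C\log T.\tag{2}$$

Fix a large constant $C_0\ge2$, and define the nonincreasing sequence
$$\Gamma_t=\sup\{\|a(\theta)\|_{V_t^{-1}}:\|\theta-\theta^*\|_{V_t}\le C_0\beta\}.$$

**Lemma C.1.** *W.h.p. the following hold.*

*(a) $t\,\Gamma_{2t}^2\le C\log(\det V_{2t}/\det V_t)$ for all $\log^2T\le t\le2T$.*

*(b) $\sum_{t\le T}\Delta_t=\widetilde{\mathcal O}(\sqrt T)$.*

*(c) For $t\le T+1$, both $\|\theta^*\|_{V_t}^2$ and $\|\theta_t\|^2_{V_t}$ equal $t\mu^{*2}+\widetilde{\mathcal O}(\sqrt T)$.*

*Proof.* Consider a round $k$ at which the first bound in (1) holds. Choose $\theta$ in the ellipsoid defining $\Gamma_k$ so that $g=V_k^{-1/2}a(\theta)$ has $\|g\|\ge\Gamma_k/2$. Write $\theta=\theta_k+\beta V_k^{-1/2}z$, where $\|z\|\le C$.

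Optimality of $a_k$ and of $a(\theta)$ gives $\langle V_k^{-1/2}a_k-g,\xi_k-z\rangle\ge0$. With conditional probability at least $c$, the vector $\xi_k$ lies within $1/2$ of $z+g/\|g\|$. In that case $\frac32\sqrt{\lambda_k}\ge\frac12\|g\|$, so $\lambda_k\ge\Gamma_k^2/36$. By Azuma's inequality and a union bound, this happens for a constant fraction of the rounds in every interval $[t,2t)$ considered. Now (2) gives (a).

For (b), observe that
$$\Delta_t\le\langle a_t-a^*,\tilde\theta_t-\theta^*\rangle\le(\sqrt{\lambda_t}+\Gamma_t)\|\tilde\theta_t-\theta^*\|_{V_t},$$
and sum using (1), (2) and (a). Part (c) follows from (b), (1), and $\|\theta^*\|^2_{V_t}=\|\theta^*\|^2+\sum_{k<t}(\mu^*-\Delta_k)^2$. □

### C.1 PROOF OF LEMMA 4.2

**Geometry.** Assumption 4.1 and boundedness give $\|a(\theta^*+z)-a^*\|\le C\|z\|^q$ for all $z$. Hence
$$0\le B(z)\le\langle a(\theta^*+z)-a^*,z\rangle\le C\|z\|^{q+1}.\tag{3}$$
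Integrating the assumption along a segment gives $B(z)=\langle F(z),z\rangle/(q+1)+o(\|z\|^{q+1})$. Since $B$ is convex, $B(z)\ge c\min\{\|z\|^{q+1},1\}$ on the hyperplane $z\perp a^*$.

When $r=\langle a^*,z\rangle/\mu^*$ is small, write $\theta^*+z=(1+r)(\theta^*+z')$ with $z'\perp a^*$. Then $B(z)=(1+r)B(z')$. It follows that $y:=|\langle a^*,z\rangle|+B(z)\le c$ implies $\|z\|\le Cy^{1/(q+1)}$. In terms of $D_t$,
$$|\langle a^*,z\rangle|+B(z)\le\frac{x\beta}{\sqrt t}\le c\quad\Longrightarrow\quad\|z\|_{D_t}\le C\big(x+x^{1/(q+1)}\big)\beta.\tag{4}$$

**The Gram matrix.** Let $t_j=2^j\lceil\log^3T\rceil$ and $A_j=\operatorname{tr}(D_{t_j}^{-1}V_{t_j})$. Let $K_j\ge1$ be the smallest number with $D_{t_j}\preceq K_jV_{t_j}$. For $t_j\le k<t_{j+1}$, (1) gives
$$\|\tilde\theta_k-\theta^*\|\le CK_j^{1/2}\rho_{t_j}(1+\|\xi_k\|).$$
Therefore
$$\|a_k\|^2_{D_{t_j}^{-1}}\le\frac2{t_j}+\frac{2\|a_k-a^*\|^2}{w_{t_j}}\le\frac{CK_j^q(1+\|\xi_k\|)^{2q}}{t_j}.\tag{5}$$
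By the strong law, w.h.p. $\sum_{k<t}(1+\|\xi_k\|)^{2q}\le Ct$ for all $t\ge t_0$. Also $D_t/\varrho\preceq D_{2t}\preceq2D_t$, where $\varrho=2^{-1/(q+1)}<1$. Thus, for some $C_1\ge1$,
$$A_{j+1}\le\varrho A_j+C_1K_j^q.$$

Next take $t=t_{j+1}$ and $\|z\|_{V_t}\le\beta$. By (3) and Lemma C.1(a), $|\langle a^*,z\rangle|+B(z)\le3\beta\Gamma_t=o(1)$. So (4) gives $K_{j+1}\le C(1+t\Gamma_t^2)$. Since $V_{t_{j+1}}\preceq2A_{j+1}K_jV_{t_j}$, Lemma C.1(a) yields
$$K_{j+1}\le C+C\log(2A_{j+1}K_j).$$

Put $Y_j=A_j+C_1K_j^q/\varrho$. The two recursions imply
$$Y_{j+1}\le\varrho Y_j+C(1+\log Y_j)^q\le\tfrac{1+\varrho}2Y_j+C.$$
The initial value $Y_0$ is at most a power of $\log T$, so $Y_j\le C$ once $t_j\ge T^{1/3}$. By monotonicity, $cD_t\preceq V_t\preceq CD_t$ and $\Gamma_t\le C/\sqrt t$ for $\sqrt T\le t\le T+1$. The two bounds on $a_t$ follow as in (5).

**The second moment.** Let $\|z\|_{V_t}=\beta$, with the sign of $z$ chosen so that $\langle a^*,z\rangle\ge0$. Since $\|z\|_{D_t}\ge c\beta$, (4) forces
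$$h(\theta^*+z)-\mu^*=\langle a^*,z\rangle+B(z)\ge c\beta/\sqrt t.$$
For a fixed small $\epsilon$, the event $\|\tilde\theta_t-\theta^*-z\|_{V_t}\le\epsilon\beta$ has conditional probability at least $c_\epsilon>0$. On this event, optimality of $a_t$ gives
$$\langle a_t,z\rangle\ge h(\theta^*+z)-\mu^*-2\epsilon\beta\Gamma_t\ge c\beta/(2\sqrt t).$$
Hence $z^\top M_tz\ge c\,z^\top V_tz/t$, which completes (a).

**Part (b).** Apply Lemma B.1 with $U=I+D_T$. The determinant ratio is bounded, and $V_t+D_T\preceq C_\epsilon V_t$. This gives the first claim.

Consequently $(\tilde\theta_t-\theta^*)/\rho_T$ is conditionally Gaussian, with bounded covariance and mean $O_P(1/\beta)=o_P(1)$. The odd function $F$ has mean zero under every centered Gaussian. Assumption 4.1, continuity of $F$, and domination by $C\|z\|^q$ therefore give
$$\|\mathbb E_ta_t-a^*\|=o_P(\rho_T^q),$$
uniformly in $t$. Now use
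$$M_t\theta^*-\mu^*a^*=\mu^*(\mathbb E_ta_t-a^*)-\mathbb E_t[\Delta_ta_t].$$
The first term has $D_T^{-1}$-norm $o_P(\rho_T^q/\sqrt{w_T})=o_P(T^{-1/2})$. So does the second, by (a) and $\Delta_t\le C\|a_t-a^*\|$.

**Part (c).** For $t\le\epsilon T$, both $V_t\theta^*$ and $t\mu^*a^*$ have $D_T^{-1}$-norm at most $C\sqrt{\epsilon T}$, with $C$ independent of $\epsilon$. After that time, the increments of $V_t\theta^*$ have conditional mean $M_t\theta^*$. Their conditional second moments in this norm are at most $C_\epsilon/T$. Part (b) and Lemma B.2 bound the additional error by $o_P(\sqrt T)$. Let $\epsilon\to0$. □

## D INVERSE ESTIMATOR PROPERTIES

### D.1 PROOF OF LEMMA 4.1

We first derive an expansion for a block $I\subset[1,T]$ of any length, starting at $s\ge T/\log T$. Write $V=V_s$ and $V^{1/2}\theta_s=Re$ with $\|e\|=1$. Let $P$ be the orthogonal projection onto $e^\perp$. By Lemma C.1(c),
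$$R^2=s\mu^{*2}\big(1+\widetilde{\mathcal O}(T^{-1/2})\big).\tag{6}$$

The vector $u_t$ is the direction of $Re+y_t$, where $y_t=V^{1/2}(\tilde\theta_t-\theta_s)$. We expand the two parts of $y_t$ in turn.

The matrix $G_t=V^{1/2}V_t^{-1}V^{1/2}$ has eigenvalues in $[1-\lambda_I,1]$. By the polar decomposition, $V^{1/2}V_t^{-1/2}\xi_t=G_t^{1/2}\zeta_t$, where $\zeta_t$ is a predictable orthogonal transformation of $\xi_t$. Thus the $\zeta_t$ are i.i.d. standard Gaussian and independent of $(\eta_t)$.

With $p_k=V^{1/2}V_{k+1}^{-1}a_k$, the least-squares update is
$$V^{1/2}(\theta_{k+1}-\theta_k)=p_k\big(\eta_k-\langle a_k,\theta_k-\theta^*\rangle\big),\qquad\|p_k\|^2\le\lambda_k.$$
By (1), $|\langle a_k,\theta_k-\theta^*\rangle|=\widetilde{\mathcal O}(\sqrt{\lambda_k})$. Hence
$$y_t=\beta\zeta_t+m_t+\widetilde{\mathcal O}(\lambda_I),\qquad m_t=\sum_{s\le k<t}p_k\eta_k=\widetilde{\mathcal O}\big(\sqrt{\lambda_I}+1/T\big).\tag{7}$$
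The bound on $m_t$ is Lemma B.1, applied to each coordinate with $U=\delta=T^{-2}$.

A second-order Taylor expansion of the normalization map now gives
$$R(u_t-e)=\beta P\zeta_t+Pm_t+\frac{\beta^2}RQ(\zeta_t)+\widetilde{\mathcal O}(\lambda_I+1/T),\tag{8}$$
where $Q(y)=-\langle e,y\rangle Py-\frac12\|Py\|^2e$.

Now specialize to $I=I_j$, whose length is polylogarithmic. Take sample variances in (8) and divide by $(d-1)\beta^2$. The leading term is
$$1+U_j=\frac1m\sum_{t\in I}\|P(\zeta_t-\bar\zeta)\|^2.$$
Expressing $P\zeta_t$ in a predictable orthonormal basis of $e^\perp$ gives the stated joint law. The remainder is $X_j=X_j'+\widetilde{\mathcal O}(\lambda_{I_j}+1/T)$, where
$$X_j'=\frac2{m\beta}\sum_{t\in I}\Big\langle P(\zeta_t-\bar\zeta),\ m_t+\frac{\beta^2}RQ(\zeta_t)\Big\rangle.$$

Given the past at time $s$, $X'_j$ has mean zero. The terms involving $Q$ are odd in $\zeta$. In each term $\langle P\zeta_t,p_k\rangle\eta_k$, the later of $\zeta_t$ and $\eta_k$ is centered given the other factors.

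Set $X'_j=0$ if $R^2<T/\log^2T$, which w.h.p. changes nothing. By (2), $\sum_jX_j'^2$ is then at most a power of $\log T$ times $\max_t(1+\|\zeta_t\|+|\eta_t|)^6$. Its expectation is therefore polylogarithmic, and Doob's inequality bounds the partial sums of $X'_j$. The remaining errors have absolute sum $\widetilde{\mathcal O}(1)$, again by (2). □

### D.2 PROOF OF THEOREM 4.1

The estimator is unchanged by positive rescaling of $\hat\nu$. Suppose some positive multiple of $\hat\nu$ equals $\vartheta=\theta^*+z$ with $\|z\|_{V_{s_J}}\le C\beta$. We verify this in each case below. By Lemma 4.1, $\hat\theta(p)=\vartheta Y^{-1/2}$, where
$$Y=\sum_j\pi_j\frac{\|\vartheta\|^2_{V_{s_j}}}{\|\theta_{s_j}\|^2_{V_{s_j}}}(1+U_j+X_j).$$

Let $N_s=\sum_{k<s}\langle a_k,\theta^*\rangle\eta_k$. Expanding both norms around $\theta^*$ and using (1) and (6) gives, for $s=s_j$,
$$\frac{\|\vartheta\|_{V_s}^2}{\|\theta_s\|^2_{V_s}}-1=\frac{2(\langle V_s\theta^*,z\rangle-N_s)}{s\mu^{*2}}+\widetilde{\mathcal O}(1/T)=O(\beta/\sqrt s).\tag{9}$$

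For $p$ in a compact subset of $[1,\infty)$, the weights are nondecreasing and at most $Cn/T$. This makes three contributions to $Y$ negligible:

- $\sum_j\pi_jX_j=\widetilde{\mathcal O}(1/T)$, by summation by parts.
- The products of (9) with $X_j$ contribute $\widetilde{\mathcal O}(1/T)$, by Cauchy–Schwarz.
- The products of (9) with $U_j$ contribute $O_P(\beta/\sqrt{nT})=o_P(T^{-1/2})$.

Hence, uniformly in such $p$,
$$Y=1-\frac{2\,\Xi(p)}{\mu^*\sqrt T}+\frac2{\mu^{*2}}\sum_j\pi_j\frac{\langle V_{s_j}\theta^*,z\rangle}{s_j}+o_P(T^{-1/2}),\tag{10}$$
where
$$\Xi(p)=\sqrt T\sum_j\pi_j\Big(\frac{N_{s_j}}{\mu^*s_j}-\frac{\mu^*}2U_j\Big).$$

**The limit of $\Xi$.** By Lemmas C.1(b) and B.2, $N_s=\mu^*\sum_{k<s}\eta_k+\widetilde{\mathcal O}(T^{1/4})$. So $\Xi(p)$ is, up to $o_P(1)$, a weighted sum of independent variables. For fixed $p>1$, the Lindeberg theorem gives a centered normal limit with variance
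$$\sigma^2\int_0^1\Big(\frac{p(1-x^{p-1})}{p-1}\Big)^2dx+\frac{\mu^{*2}}{2(d-1)}\int_0^1p^2x^{2p-2}dx=\frac{\sigma^2}{2p-1}\Big(2p+\frac{p^2}{\alpha(\alpha-1)}\Big).$$
At $p=\alpha$ this equals $v$.

We have $|\partial_p\pi_j|\le C(n/T)(1+\log(T/s_j))$ and $\mathbb EN_s^2\le Cs$. Thus $\mathbb E\,\Xi(p)^2$ and $\mathbb E\,\Xi'(p)^2$ are bounded on compact sets. In particular $\Xi$ is uniformly $O_P(1)$ there. By Cauchy–Schwarz, $\Xi(\hat\alpha)-\Xi(\alpha)=o_P(1)$ whenever $\hat\alpha\to\alpha$ in probability.

The sum involving $z$ in (10) is $O(\beta/\sqrt T)$, so $Y=1+\widetilde{\mathcal O}(T^{-1/2})$. Therefore $\hat\alpha\to\alpha$ as soon as $h(\vartheta)\to\mu^*$.

**Part (b).** Here we may take $z=0$, and (10) gives $\sqrt T(\hat\mu-\mu^*)=\Xi(\alpha)+o_P(1)$.

**Part (a).** The vector $\hat\nu$ is a positive multiple of a convex combination $\bar\theta$ of $(\tilde\theta_t)_{t\in I_J}$, with weights $n^{-1}(1+\widetilde{\mathcal O}(T^{-1/2}))$. By (1) and the law of large numbers for $\|\xi_t\|$, w.h.p. $\|\bar\theta-\theta^*\|_{V_{s_J}}\le C_0\beta$, provided $C_0$ was chosen large enough. Convexity of $h$ gives
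$$|h(\bar\theta)-\mu^*|\le C_0\beta\,\Gamma_{s_J}=\widetilde{\mathcal O}(T^{-1/2}).$$
Taking $\vartheta=\bar\theta$ proves (a).

**Part (c).** Lemma 4.2(a) gives $\lambda_{I_J}=\widetilde{\mathcal O}(1/T)$. Since $\beta/\sqrt n\to0$, (7) and the update formula give $\|\bar\theta-\theta_T\|_{D_T}=o_P(1)$. By Lemma 4.2(b), $\|\bar\theta-\theta^*\|_{D_T}=O_P(1)$.

Now take $\vartheta=\bar\theta\,\mu^*/\langle a^*,\bar\theta\rangle=\bar\theta(1+O_P(T^{-1/2}))$. Then $\langle a^*,z\rangle=0$ and $\|z\|_{D_T}=O_P(1)$. Uniformly in $s$, the quantity $\langle V_s\theta^*,z\rangle$ is $O_P(\sqrt s)$ by Cauchy–Schwarz and $o_P(\sqrt T)$ by Lemma 4.2(c). Use the first bound for $s_j\le\epsilon T$, use the second for the rest, and let $\epsilon\to0$. This shows that the sum involving $z$ in (10) is $o_P(T^{-1/2})$.

By (3),
$$h(\vartheta)-\mu^*=B(z)=O_P\big((\rho_T/\beta)^{q+1}\big)=O_P(\beta^{-q}T^{-1/2})=o_P(T^{-1/2}).$$
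Hence again $\sqrt T(\hat\mu-\mu^*)=\Xi(\alpha)+o_P(1)$. The Euclidean bounds follow from $\hat\theta=\bar\theta(1+O_P(T^{-1/2}))$ and $w_T=o(T)$.

Finally, replacing $\theta^*$ by $r\theta^*$ replaces $F(z)$ by $F(z/r)$. All estimates above are uniform for $r$ near $1$, which proves the last sentence of the theorem. □

## E LOWER BOUND PROOFS

### E.1 PROOF OF THEOREM 5.1(a)

We reveal *shifted* rewards along with the actions. The shift explains part of the change in scale as a slow stretching of $\theta_t$. We then optimize over the stretching.

**The enlarged experiment.** Fix a $C^1$ function $g$ on $[0,1]$ that vanishes on $[0,\epsilon]$. Put $G(x)=xg(x)$, $g_t=g((t-1)/T)$ and $\delta=\tau/(\mu^*\sqrt T)$. Under the parameter $(1+\delta)\theta^*$ we record $x_t'=x_t-\delta k_t$, with $k_t$ defined as follows.

Let $\theta_t'=V_t^{-1}\sum_{i<t}a_ix'_i$. Let $M_t$ be the second moment of the action that Algorithm 1 would take from the state $(\theta_t',V_t)$. It is invertible, since otherwise $h$ would be constant along some direction. Define
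$$\kappa_t=a_t^\top M_t^{-1}V_t\theta^*,\qquad k_t=g_{t+1}\langle a_t,\theta^*\rangle+(g_{t+1}-g_t)\kappa_t,$$
$$L_t=\sum_{i<t}a_ik_i-g_tV_t\theta^*,\qquad b_t=\frac{V_t^{-1/2}L_t-g_tV_t^{1/2}(\theta_t'-\theta^*)}{\beta}.$$
These are functions of the record that do not depend on $\tau$.

Write $V_t^{1/2}\theta_t'/\beta=R_te_t$ with $\|e_t\|=1$, and use $\parallel$ and $\perp$ for components relative to $e_t$. The demonstrator's whitened sample is exactly
$$V_t^{1/2}\tilde\theta_t/\beta=(1+\delta g_t)R_te_t+\delta b_t+\xi_t=(1+\delta\tilde g_t)\big[(R_t+\xi_t^\parallel)e_t+\psi_t\big],$$
where
$$\tilde g_t=\frac{g_tR_t+b_t^\parallel}{R_t+\xi^\parallel_t},\qquad\psi_t=\frac{\xi_t^\perp+\delta b_t^\perp}{1+\delta\tilde g_t}.$$
When $1+\delta\tilde g_t>0$, the bracket determines the action.

Define $\mathbb Q_\tau$ as the law of the record $(\xi_t^\parallel,\psi_t,x_t')_{t\le T}$ generated by these formulas, with $\tilde g_t$ clipped to $[-\|g\|_\infty-1,\|g\|_\infty+1]$ and the action read from the bracket. For large $T$, this process agrees with the true one until the first clipping. Under $\mathbb Q_0$ it is the true process throughout.

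Let $r_t=\langle a_t,\theta^*\rangle-k_t$. The conditional laws are Gaussian, so under $\mathbb Q_0$,
$$\log\frac{d\mathbb Q_\tau}{d\mathbb Q_0}=\sum_t\Big[(d-1)\log(1+\delta\tilde g_t)-\frac{\|(1+\delta\tilde g_t)\psi_t-\delta b_t^\perp\|^2-\|\psi_t\|^2}2+\frac{\delta r_t\eta_t}{\sigma^2}-\frac{\delta^2r_t^2}{2\sigma^2}\Big].\tag{11}$$

**Estimates under $\mathbb Q_0$.** For $t\le\epsilon T$, the quantities $k_t$, $b_t$ and $\tilde g_t$ vanish. For later $t$, Lemma 4.2(b,c) gives $\|V_t\theta^*-tM_t\theta^*\|_{D_T^{-1}}=o_P(\sqrt T)$. Also $M_t^{-1}\preceq C_\epsilon TD_T^{-1}$. Therefore
$$\kappa_t=t\langle a_t,\theta^*\rangle+o_P(T)(1+\|\xi_t\|)^q,$$
where the $o_P(T)$ bound is predictable and uniform in $t$. With Lemma C.1(b), this yields
$$\frac1T\sum_t\big(r_t-\mu^*(1-G'(t/T))\big)^2=o_P(1).\tag{12}$$

By construction,
$$L_{t+1}-L_t=(g_{t+1}-g_t)(a_t\kappa_t-V_t\theta^*),\qquad\mathbb E_t[a_t\kappa_t]=V_t\theta^*.$$
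So $L_t$ is a martingale. W.h.p. its increments have conditional second moment at most $C/T$ in the $D_T^{-1}$-norm. Lemma B.2 gives $\max_t\|L_t\|_{D_T^{-1}}=O_P(1)$.

Using Lemma 4.2(b), and $R_t\ge c\sqrt{\epsilon T}/\beta$ for $t\geq\epsilon T$, we conclude that
$$\max_t\|b_t\|=O_P(1/\beta)=o_P(1),\qquad\max_t|\tilde g_t-g_t|=o_P(1),\tag{13}$$
and that w.h.p. no clipping occurs.

**Local asymptotic normality.** Up to an error $O(T|\delta|^3)$, (11) equals
$$\delta\sum_t\Big[\tilde g_t(d-1-\|\psi_t\|^2)+\langle\psi_t,b_t\rangle+\frac{r_t\eta_t}{\sigma^2}\Big]-\frac{\delta^2}2\sum_t\Big[(d-1)\tilde g_t^2+\|\tilde g_t\psi_t-b_t^\perp\|^2+\frac{r_t^2}{\sigma^2}\Big].$$
By (12), (13) and Lemma B.2, we may replace $\tilde g_t$, $b_t$ and $r_t$ by $g_t$, $0$ and $\mu^*(1-G'(t/T))$, at a cost of $o_P(1)$.

The $\|\psi_t\|^2$ are i.i.d. $\chi^2_{d-1}$ and independent of $(\eta_t)$. The central limit theorem and the law of large numbers then give the hypothesis of Lemma B.3, with
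$$\mathcal I(G)=\frac1{\sigma^2}\int_0^1\Big[(1-G'(x))^2+\alpha(\alpha-1)\frac{G(x)^2}{x^2}\Big]dx.$$
By contiguity, clipping also has vanishing probability under $\mathbb Q_\tau$. So the action law under $\mathbb Q_\tau$ is within $o(1)$ of $\mathbb P_\tau$ in total variation. Since the loss is bounded, Lemma B.3 proves the claimed inequality with $1/\mathcal I(G)$ in place of $v$.

**Choice of $G$.** For $G_\circ(x)=x^\alpha/\alpha$,
$$\sigma^2\mathcal I(G_\circ)=1-\frac2\alpha+\frac1{2\alpha-1}\Big(1+\frac{\alpha-1}\alpha\Big)=1-\frac1\alpha,$$
so $\mathcal I(G_\circ)=1/v$. Take $G=\chi(x/\epsilon)G_\circ$, where $\chi$ is smooth, zero on $[0,1]$, and one on $[2,\infty)$. Both $G'$ and $G/x$ are bounded uniformly in $\epsilon$. By dominated convergence, $\mathcal I(G)\to1/v$ as $\epsilon\to0$. □

### E.2 PROOF OF THEOREM 5.1(b)

Here it suffices to reveal the rewards, as in Guha et al. [2024]. Under $\theta^*$, the log-likelihood ratio is a martingale minus half its predictable quadratic variation. That variation is at most $\|e\|^2_{V_{T+1}}/(\sigma^2w_T)$, which is $O_P(1)$ by Lemma 4.2(a).

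The log-likelihood ratio is therefore $O_P(1)$. Any event with probability tending to one under the alternative then has probability tending to one under $\theta^*$. But an estimate cannot lie within $w_T^{-1/2}/3$ of both parameters. □

## F PROOF OF THEOREM 6.1

**Part (a).** By Lemma 4.2(a), $\lambda_k=\widetilde{\mathcal O}(1/T)$ for $k>T/2$, so $\lambda_I=\widetilde{\mathcal O}(T^{-1/2})$. Expansion (8) and chi-square concentration give
$$R^2S_I=(d-1)\beta^2+\widetilde{\mathcal O}(T^{-1/4}),\qquad RH_I=Z_I+\widetilde{\mathcal O}(T^{-1/2}),$$
where
$$Z_I=\frac\beta n\sum_{t\in I}\varepsilon_tP\zeta_t+\sum_{k\in I}c_kPp_k\eta_k=\widetilde{\mathcal O}(T^{-1/4}).$$

Let $W_I=\sum_{k\in I}c_k^2\|Pp_k\|^2$. Since $Z_I$ is a martingale sum,
$$\|Z_I\|^2-(d-1)\beta^2/n-\sigma^2W_I$$
has mean zero given the past at the start of $I$. Replace $p_k$ by zero whenever $\|p_k\|^2>\log^CT/T$, which w.h.p. changes nothing. Burkholder's inequality then bounds the second moment of this difference by $\widetilde{\mathcal O}(1/T)$.

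Summing over the $O(\sqrt T)$ blocks and using (6),
$$\mu^{*2}\sum_Is_I(\|H_I\|^2-S_I/n)=\sigma^2\sum_IW_I+\widetilde{\mathcal O}(T^{-1/4}).$$
Since $\|u_s-e\|=\widetilde{\mathcal O}(T^{-1/2})$, the numerator of $\check\mu^2$ equals $\sigma^2\sum_IW_I+\widetilde{\mathcal O}(T^{-1/2})$.

It remains to show that $\sum_IW_I\ge c$ w.h.p. We have $p_k=V_s^{-1/2}a_k+\widetilde{\mathcal O}(1/T)$. By Lemma 4.2(a), $\|PV_s^{-1/2}a_k\|^2$ has conditional mean at least $c/T$ and conditional variance at most $C/T^2$. Also $c_k\ge1/4$ on the middle half of each block. Lemma B.2 gives the claim.

**Part (b).** Multiplying all rewards and samples by $1+\delta$ leaves the actions unchanged. So the second instance has the same action law as $(\theta^*,\beta)$ with noise level $(1+\delta)\sigma$.

We represent both instances on records $(\tilde\theta_t,\eta_t')_{t\le T}$. Let $\theta'_t$ and $M_t$ be computed from the rewards $\langle a_t,\theta^*\rangle+\eta_t'$. Define $L_1=0$ and
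$$L_{t+1}=L_t+a_t(\eta_t'-k_t),\qquad k_t=T^{-1/2}a_t^\top M_t^{-1}L_t\,\mathbf 1\{t\ge\sqrt T\}.$$

Let $\mathbb Q$ be the law of the original process, with $\eta'_t=\eta_t$. Under $\mathbb Q'$, draw successively
$$\tilde\theta_t\sim N(\theta_t'+\delta V_t^{-1}L_t,\ \beta^2V_t^{-1}),\qquad\eta_t'\sim N\big(\delta k_t/(1+\delta),\ \sigma^2\big).$$
This is exactly Thompson sampling with reward noise $(1+\delta)\eta_t'-\delta k_t$, which is conditionally $N(0,(1+\delta)^2\sigma^2)$.

The two laws differ only by Gaussian mean shifts. Under $\mathbb Q$, the log-likelihood ratio is a martingale minus half its predictable quadratic variation. That variation is at most
$$C\delta^2\sum_t\big(k_t^2+\|L_t\|^2_{V_t^{-1}}\big).\tag{14}$$

For $t\le\lceil\sqrt T\rceil$, Lemma B.1 gives $\|L_t\|^2_{V_t^{-1}}\le C\log T$ w.h.p. For $t\ge\sqrt T$, put $\ell_t=\|L_t\|_{D_t^{-1}}^2$ and note that $\mathbb E_t[a_tk_t]=T^{-1/2}L_t$. While the bounds of Lemma 4.2(a) hold,
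$$\mathbb E_tk_t^2+\|L_t\|^2_{V_t^{-1}}\le C\ell_t,\qquad\mathbb E_t\ell_{t+1}\le\Big(1-\frac2{\sqrt T}+\frac CT\Big)\ell_t+\frac Ct.$$

Stop at the first failure of these bounds, and sum the second inequality. The stopped sum $\sum_t\ell_t$ has expectation at most $C\sqrt T\log T$. Hence (14) is $O_P(\delta^2\sqrt T\log T)=o_P(1)$.

By Lemma B.2, the likelihood ratio tends to one in probability. So $\|\mathbb Q-\mathbb Q'\|_{\rm TV}\to0$, and the same holds for the action laws. □
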